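\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\alg}{\textsc{Web-Cut}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Private Nonsmooth Terms in Decentralized Composite Optimization: Two Dimensions Are Free, Three Are Not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Accelerated linear rates in decentralized composite optimization are known when all nodes share one nonsmooth term. When the nodes have private nonsmooth terms, gradient and proximal methods are sublinear in the worst case. We consider a shared regularizer together with any number of private convex terms, each depending on $b$ public linear functions of the variable, and we determine for which $b$ the fast rate survives. For $b\le2$, a deterministic method, \alg, reaches accuracy $\epsilon$ in $\mathcal{O}(\Delta\sqrt{\kappa}\log 1/\epsilon)$ communication rounds, where $\Delta$ is the network diameter and $\kappa$ is the condition number of the average loss. This is the optimal rate of the smooth problem. The message length is nearly linear in the dimension plus the number of terms, and for $b=1$ it is linear. For $b=3$, every protocol with such messages needs polynomially many rounds, even with two nodes, $\kappa=1$, randomization and unlimited local computation. The communication complexity therefore jumps from logarithmic to polynomial between $b=2$ and $b=3$.
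\end{abstract}

\section{Introduction}
We study the following problem on a connected undirected network of $n\ge2$ nodes:
\begin{equation}\label{eq:P}
h^\star=\min_{x\in\R^d}\Big\{h(x):=f(x)+r(x)+\sum_{k=1}^m g_k(A_kx)\Big\},\qquad
f=\frac1n\sum_{i=1}^nf_i,\quad g_k=\frac1n\sum_{i=1}^ng_{ik}.
\end{equation}
The regularizer $r$ and the matrices $A_k\in\R^{b\times d}$ are public. The loss $f_i$ and the nonsmooth terms $g_{ik}:\R^b\to\R$ are known only to node $i$. We call $b$ the \emph{width} of the problem. The following assumption is in force everywhere.

\begin{ass}\label{ass}
There are public constants $0<\mu\le L\le\Lambda$, with $\Lambda\ge1$, such that
\begin{enumerate}
\item $f$ is $\mu$-strongly convex and $L$-smooth. We write $\kappa:=L/\mu$.
\item $r$ is proper, closed and convex, and every $g_{ik}$ is convex.
\item The domain of $r$ lies in the Euclidean unit ball $\B$, and $\|A_k\|\le1$. Moreover, $f_i(0)=g_{ik}(0)=0$, $\|\nabla f_i(0)\|\le\Lambda$, $\nabla f_i$ is $\Lambda$-Lipschitz, and $g_{ik}$ is $\Lambda$-Lipschitz for the maximum norm.
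\end{enumerate}
\end{ass}

The third item fixes the scale, and $\Lambda$ will appear only in logarithms. Width one covers coordinatewise penalties such as $\|x-c_i\|_1$, as well as fused, isotonic and graph total variation penalties. Width two covers arbitrary pairwise interactions, the isotropic total variation of an image, and costs of active and reactive power. The terms may overlap in any pattern. They need not have short descriptions: $g_{ik}$ may be the value function of a large private subproblem.

The case in which all $g_{ik}$ vanish is well understood. Linear convergence was established in \cite{ARYS,Xu}. Building on ProxSkip \cite{ProxSkip}, the method MG-Skip of Guo, Wang, Shi and Cao \cite{MGSkip} uses local updates to reach accuracy $\epsilon$ in $\mathcal{O}(\sqrt{\kappa/(1-\rho)}\log1/\epsilon)$ rounds, where $1-\rho$ is the spectral gap of the gossip matrix. See \cite{Ye,Guo26} for related accelerated methods. So a nonsmooth term costs no additional communication, provided that every node knows it.

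Private terms behave differently. PG-EXTRA \cite{PGEXTRA}, NIDS \cite{NIDS} and recent methods such as \cite{Chen26,Nguyen26} accept them, but their general guarantees are sublinear. Linear rates are available under error bounds, with constants that depend on the instance \cite{Latafat}. Alghunaim, Ryu, Yuan and Sayed \cite{ARYS} showed that methods built from gradients and proximal mappings cannot converge linearly in the worst case; see also \cite{AS}. This obstruction is already present at width one (Section \ref{sec:conv}). Cutting-plane methods for decomposable problems \cite{Dong,Ghadiri} do depend logarithmically on $1/\epsilon$, but they make about $mb$ oracle calls in sequence.

This leaves open how far the conclusion of \cite{MGSkip} extends. \emph{If the nodes may compute freely between rounds, for which private nonsmooth terms can they keep the communication complexity of the smooth problem?} We give an exact answer in terms of the width. Table \ref{tab} compares it with earlier results, and the contributions are as follows.

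\begin{table}[!t]
\renewcommand\arraystretch{1.4}
\centering
\caption{Guarantees for problem \eqref{eq:P}. In \cite{MGSkip}, $\kappa$ is the local condition number, which is at least ours.}
\label{tab}
\begin{tabular}{llll}
\hline
Method & Private terms & Communication rounds & Message length\\
\hline
MG-Skip \cite{MGSkip} & none & $\mathcal{O}(\sqrt{\kappa/(1-\rho)}\log1/\epsilon)$ & $d$ numbers\\
PG-EXTRA \cite{PGEXTRA}, NIDS \cite{NIDS} & proximable & polynomial in $1/\epsilon$ & $d$ numbers\\
\hline
Theorem \ref{thm:one} & $b=1$ & $\mathcal{O}(\Delta\sqrt\kappa\log1/\epsilon)$ & $\mathcal{O}(d+m)$ numbers\\
Theorem \ref{thm:two} & $b\le2$ & $\mathcal{O}(\Delta\sqrt\kappa\log1/\epsilon)$ & $\tilde{\mathcal{O}}(d+m)$ bits\\
Any protocol (Theorem \ref{thm:three}) & $b=3$, $m<d$ & more than $d^{1/66}$ for $\epsilon=d^{-2}$ & up to $d^{1+1/66}$ bits\\
\hline
\end{tabular}
\end{table}

\begin{itemize}
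\item For $b\le2$ we propose \alg, which reduces a duality gap by a constant factor every $\mathcal{O}(\Delta\sqrt\kappa)$ rounds. The factor does not depend on $d$, $m$, $r$, the matrices $A_k$ or the private terms. No error bound is assumed.
\item For $b=1$ the same rate holds with $\mathcal{O}(d+m)$ numbers per message. In particular, private separable regularizers admit an accelerated linear rate with a constant number of vectors per round.
\item For $b=3$ we prove a polynomial lower bound on the number of rounds. It is information-theoretic, so it makes no span or oracle assumption, and no amount of local computation avoids it.
\end{itemize}

Section \ref{sec:alg} develops \alg\ and relates it to earlier techniques. Section \ref{sec:main} states the results, and Section \ref{sec:concl} concludes. The proofs are in the appendices.

\section{The Proposed Algorithm}\label{sec:alg}
We write $\|\cdot\|$ for the Euclidean and spectral norms and $\Omega:=[-1,1]^b$, so that $A_kx\in\Omega$ for $x\in\B$. Lipschitz constants on $\R^b$ refer to $\|\cdot\|_\infty$. For a finite family $\cC$ of affine functions, $\max\cC$ is its pointwise maximum. Given $\epsilon\in(0,1)$, put
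\[
\tau:=\frac{\epsilon}{40m},\qquad \theta:=\frac1{\sqrt\kappa},\qquad \cL:=\log\frac{2dmn\kappa\Lambda}{\epsilon},
\]
and let $\vartheta$ be the largest power of two not exceeding $\tau/(8\Lambda)$.

\subsection{Network Graph}
In one \emph{round}, every node may send one message to each neighbor. Local computation is not charged. Node $1$, the \emph{root}, must output the solution. We fix a spanning tree rooted at node $1$ whose depth is at most the diameter $\Delta$. A \emph{pass} sends information up or down this tree and takes at most $\Delta$ rounds.

Two passes give the root first-order information on $f$ at any $y\in\B$. It broadcasts a rounding of $y$ and collects the sums of the rounded values and gradients. With $\mathcal{O}(\cL)$ bits per number, this determines the tangent of $f$ at $y$ to within $\omega/2$ on $\B$, where $\omega:=\theta\tau$. Subtracting $\omega/2$ yields an affine function $a_y$ such that
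\begin{equation}\label{eq:oracle}
a_y(z)+\frac\mu2\|z-y\|^2\le f(z)\le a_y(z)+\frac L2\|z-y\|^2+\omega,\qquad z\in\B.
\end{equation}

\subsection{Algorithm Development and Intuition}
Let $b\le2$. The plan is to replace the private terms by a model that is cheap to transmit, solve the resulting problem roughly, and repeat. A piecewise linear model with uniform error $\epsilon$ needs, in general, a number of pieces polynomial in $1/\epsilon$. Ours will be much coarser.

\emph{Cuts.} Node $i$ first discretizes its terms. It takes each tangent of $g_{ik}$ at a point of $\Omega$ and rounds the entries of its slope toward zero to multiples of $\vartheta$. It then subtracts $2\vartheta$ and rounds the constant term down to a multiple of $\vartheta$. On $\Omega$, this lowers the tangent by an amount in $[0,5\vartheta]$. The result is a finite family $\cC_{ik}$ of $\Lambda$-Lipschitz affine functions, bounded by $4\Lambda$ in absolute value on $\Omega$, with
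\begin{equation}\label{eq:poly}
g_{ik}-\tau\le\max\cC_{ik}\le g_{ik}\quad\text{on }\Omega.
\end{equation}
In describing and analyzing Algorithm \ref{alg}, we replace $g_{ik}$ by $\max\cC_{ik}$. This changes $h$ by at most $m\tau$.

Node $i$ maintains an affine minorant $\ell_{ik}\in\conv\cC_{ik}$ of $g_{ik}$, which plays the role of a dual variable. The \emph{excess} $e_{ik}:=g_{ik}-\ell_{ik}$ is convex and nonnegative. Let $\ell_k$ and $e_k$ be the averages over $i$.

\emph{Webs.} The \emph{web} centered at $u\in\Omega$ is
\[
\cW(u):=\{u\}\cup\big\{z\in\Omega:\ \|z-u\|_\infty\in\{1,\tfrac12,\tfrac14,\dots,\vartheta\}\big\}.
\]
For $b\le2$ it is a union of $\mathcal{O}(\cL)$ segments and points. On a segment, logarithmically many cuts approximate a nonnegative convex function within a constant \emph{factor}, up to the additive error $\tau$. Such approximations can be merged along the tree.

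\begin{prop}\label{prop}
Let $b\le2$, and let $u_1,\dots,u_m\in\Omega$ be known to all nodes.
\begin{enumerate}
\item One upward pass, with $\mathcal{O}(m\cL^4)$ numbers per message, gives the root the functions $\ell_k$ and convex piecewise linear $2\Lambda$-Lipschitz functions $\hat e_k$ such that
\begin{equation}\label{eq:sketch}
0\le\hat e_k\le e_k\ \text{ on }\Omega,\qquad \hat e_k\ge\tfrac34e_k-\tau\ \text{ on }\cW(u_k).
\end{equation}
\item Suppose that the root then chooses a proper closed convex function $\phi$ with domain in $\B$. One downward pass of the same size gives each node $i$ new minorants $\ell^+_{ik}\in\conv\cC_{ik}$ whose averages satisfy
\[
\min\Big\{\phi+\sum_k\ell_k^+\circ A_k\Big\}\ge\min\Big\{\phi+\sum_k(\ell_k+\hat e_k)\circ A_k\Big\}-m\tau.
\]
\end{enumerate}
\end{prop}
\begin{IEEEproof}
See Appendix \ref{ap:prop}.
\end{IEEEproof}

\emph{The model problem.} After the upward pass, the root knows the regularizer
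\begin{equation}\label{eq:psi}
\psi:=r+\sum_k(\ell_k+\hat e_k)\circ A_k.
\end{equation}
It also maintains a quadratic $q$ with Hessian $\mu I$ and $q\le f$ on $\B$. It approximately minimizes $f+\psi$ by repeating the accelerated step $(\hat x,q)\mapsto(\hat x',q')$ given by
\begin{equation}\label{eq:step}
\begin{aligned}
v&=\argmin(q+\psi),& y&=\frac{\hat x+\theta v}{1+\theta},& q'&=(1-\theta)q+\theta\Big(a_y+\frac\mu2\|\cdot-y\|^2\Big),\\
v'&=\argmin(q'+\psi),& \hat x'&=(1-\theta)\hat x+\theta v'.
\end{aligned}
\end{equation}
Algorithm \ref{alg} combines these parts. Its progress is measured by the duality gap
\begin{equation}\label{eq:gap}
\Gamma:=h(x)-\beta,\qquad \beta:=\min\Big\{q+r+\sum_k\ell_k\circ A_k\Big\}\le h^\star.
\end{equation}
A constant relative error in the excess is tolerable because the excess is itself part of $\Gamma$. If the model has a large excess at $\hat x$, then the lower bound $\beta$ rises. If it has a small one, then moving halfway to $\hat x$ removes a fixed fraction of the true excess.

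\begin{algorithm}[!t]
\caption{\alg}\label{alg}
\textbf{Initial:} $x\in\argmin r$, $q=a_0+\frac\mu2\|\cdot\|^2$, and any $\ell_{ik}\in\cC_{ik}$.\\
\textbf{Repeat} for $P=\lceil\log_{4/3}(24m\Lambda/\epsilon)\rceil$ phases:
\begin{enumerate}
\item The root broadcasts centers $u_k\in\Omega\cap\vartheta\mathbb{Z}^b$ with $\|u_k-A_kx\|_\infty\le\vartheta$.
\item Run the upward pass of Proposition \ref{prop}, and form $\psi$ by \eqref{eq:psi}.
\item Set $\hat x=x$, and apply \eqref{eq:step} to $(\hat x,q)$ a total of $\lceil3\sqrt\kappa\rceil$ times.
\item Set $x\leftarrow(x+\hat x)/2$.
\item Run the downward pass of Proposition \ref{prop} with $\phi=q+r$, and set $\ell_{ik}\leftarrow\ell_{ik}^+$.
\end{enumerate}
\textbf{Output:} $x$.
\end{algorithm}

\subsection{Relation with Existing Algorithmic Frameworks}
The outer loop is a multicut form \cite{Birge} of Kelley's method \cite{Kelley}, with a damped center as in in-out stabilization \cite{BenAmeur}. Step \eqref{eq:step} is Nesterov's composite estimate-sequence method \cite{Nesterov} in similar-triangles form \cite{GN}, with an inexact oracle in the style of \cite{DGN}. Approximating a univariate function at geometrically spaced levels is the $K$-approximation technique of \cite{Halman}, and combining summaries by rank is the merge-and-reduce technique of \cite{BS}.

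Piecewise linear models on refining grids are classical for separable objectives \cite{HS}, where the grid size depends on subdeterminants of the constraint matrix. Obtaining high accuracy from constant-factor models is the idea of iterative refinement, which has been used for $p$-norm regression \cite{Adil} and decomposable submodular functions \cite{Axiotis}. The ingredient added here is the web. Together with a dual minorant, it supplies such a model for an \emph{arbitrary} convex function of two variables.

\section{Main Results}\label{sec:main}
We begin with two lemmas. The first shows that accuracy on the web controls the excess at the midpoint between the center and any point of $\Omega$.

\begin{lem}\label{lem:web}
Let $e$ and $\hat e$ be convex and $2\Lambda$-Lipschitz on $\Omega$, with $0\le\hat e\le e$ on $\Omega$ and $\hat e\ge\frac34e-\tau$ on $\cW(u)$. For all $u',z\in\Omega$ with $\|u'-u\|_\infty\le\vartheta$,
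\[
e\Big(\frac{u'+z}2\Big)\le\frac23e(u')+\frac23\hat e(z)+2\tau.
\]
\end{lem}
\begin{IEEEproof}
See Appendix \ref{ap:web}.
\end{IEEEproof}

The second is the usual estimate-sequence inequality, in the form that we need.

\begin{lem}\label{lem:acc}
Let $\psi$ be proper, closed and convex with domain in $\B$, and let $\hat x$ lie in that domain. Let $q$ be a quadratic with Hessian $\mu I$ and $q\le f$ on $\B$. If \eqref{eq:oracle} holds with some $\omega\ge0$, then step \eqref{eq:step} gives $q'\le f$ on $\B$ and
\[
(f+\psi)(\hat x')-\min(q'+\psi)\le(1-\theta)\big[(f+\psi)(\hat x)-\min(q+\psi)\big]+\omega.
\]
\end{lem}
\begin{IEEEproof}
See Appendix \ref{ap:acc}.
\end{IEEEproof}

\subsection{Convergence Analysis}\label{sec:conv}
\begin{thm}\label{thm:two}
Suppose that Assumption \ref{ass} holds and $b\le2$. Every phase of \alg\ satisfies
\begin{equation}\label{eq:contract}
\Gamma^+\le\tfrac34\Gamma+4m\tau,
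\end{equation}
and the output satisfies $h(x)-h^\star\le\epsilon$ for the original objective \eqref{eq:P}. The algorithm uses
\[
\mathcal{O}\Big(\Delta\sqrt\kappa\log\frac{2m\Lambda}\epsilon\Big)\ \text{rounds}\qquad\text{and}\qquad
\mathcal{O}\Big(\sqrt\kappa\log\frac{2m\Lambda}\epsilon\Big)\ \text{evaluations of each }(f_i,\nabla f_i).
\]
Every message has $\mathcal{O}(d\cL+m\cL^6)$ bits.
\end{thm}
\begin{IEEEproof}
See Appendix \ref{ap:two}.
\end{IEEEproof}

The factor $m\Lambda$ in the logarithm is the size of the initial gap. At width one, most of the web can be reused from one phase to the next. The number of values in a message then no longer grows with the accuracy.

\begin{thm}\label{thm:one}
Suppose that Assumption \ref{ass} holds and $b=1$. A variant of \alg\ in real arithmetic, whose messages have $\mathcal{O}(d+m)$ numbers, produces for every $t\ge1$ a point $x^t$ with
\[
\frac\mu2\|x^t-x^\star\|^2\le h(x^t)-h^\star\le12m\Lambda\Big(\frac{15}{16}\Big)^t
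\]
within $\mathcal{O}(\Delta\sqrt\kappa\,t)$ rounds, where $x^\star$ solves \eqref{eq:P}. It accesses the $g_{ik}$ only through values and subgradients.
\end{thm}
\begin{IEEEproof}
See Appendix \ref{ap:one}.
\end{IEEEproof}

\noindent\textbf{$\bullet$ Private terms of width at most two cost no additional rounds.} On every graph, span methods need $\Omega(\Delta\sqrt\kappa\log1/\epsilon)$ rounds for smooth problems whose average loss has condition number $\kappa$ \cite[Theorem 1]{Scaman}. Theorems \ref{thm:two} and \ref{thm:one} attain this order in the presence of both $r$ and the private terms.

\noindent\textbf{$\bullet$ The gain over gradient and proximal methods is exponential.} Consider a chain of the kind used in \cite{ARYS,AS}. Take two nodes and
\[
h(x)=\tfrac12\|x\|^2-x_1+\sum_{k=1}^{d-1}|x_k-x_{k+1}|,\qquad x\in\B,
\]
where one node holds the odd terms of the sum and the other holds the even terms. Here $b=\kappa=1$. The point $(1/d,\dots,1/d)$ has value $-1/(2d)$, while $h(x)\ge0$ whenever $x_d=0$. Suppose that a method starts at zero and forms linear combinations of local gradients, subgradients, proximal points and received vectors. After $t$ rounds it has reached at most $t+2$ coordinates. For $\epsilon=1/(4d)$ it therefore needs $\Omega(1/\epsilon)$ rounds, while Theorem \ref{thm:one} gives $\mathcal{O}(\log1/\epsilon)$.

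\subsection{A Lower Bound at Width Three}
For $b=3$ the web consists of two-dimensional faces, and the proof of Proposition \ref{prop} breaks down. No other algorithm can repair this.

\begin{thm}\label{thm:three}
Let $b=3$, $n=2$, $\Lambda=1$ and $f_1=f_2=\frac12\|\cdot\|^2$, so that $\kappa=\Delta=1$. For infinitely many $d$, there are a polytope in $\B$, with indicator function $r$, and $m=(d-1)/3$ matrices $A_k$ selecting disjoint triples of coordinates, with the following property.

Consider a randomized protocol whose messages have at most $d^{1+1/66}$ bits. Suppose that, for all $g_{ik}$ satisfying Assumption \ref{ass}, it outputs with probability at least $2/3$ a point $x$ with $h(x)-h^\star\le d^{-2}$. Then it uses more than $d^{1/66}$ rounds.

Moreover, the proximal mapping of $r$ is a convex quadratic program of size polynomial in $d$.
\end{thm}
\begin{IEEEproof}
See Appendix \ref{ap:three}.
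\end{IEEEproof}

With pairs in place of triples, Theorem \ref{thm:two} solves the same task in $\mathcal{O}(\log d)$ rounds with messages of $d\,\mathrm{polylog}\,d$ bits. The lower bound extends to every $b\ge3$ by adding zero rows to the $A_k$.

The proof encodes pointer chasing \cite{NW}. A cone in $\R^3$ can store many independent numbers $y_a$ through its rays $(1,a,a^2+y_a)$. Convexity is the obstacle, because a mixture of different rays lies deep inside the cone and ignores the stored numbers. We therefore spread each lookup over many cones, arranged so that different groups of pointers share at most one cone. A Hadamard code makes the penalty for a wrong lookup exceed the gain from mixing in that cone, while the stored tables remain much longer than a message. Communication lower bounds for linear programming appear in \cite{AKZ,VWW}. The point here is that the private terms act on disjoint triples and the accuracy is only inverse polynomial.

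\subsection{Further Discussions}
\emph{Trees and gossip.} \alg\ uses a spanning tree, whereas MG-Skip uses only gossip. Chebyshev approximation gives $\Delta=\mathcal{O}(\log n/\sqrt{1-\rho})$. Our bound on the rounds thus exceeds that of MG-Skip by at most a factor $\mathcal{O}(\log n)$, and it is smaller on graphs such as stars. We do not obtain a gossip-only method.

\emph{Local work.} The root computes proximal points of $\psi$ exactly. When $r$ is separable and the $A_k$ select single coordinates, these are scalar problems. In general they are convex programs, which may cost much more than a proximal step for $r$. Our results concern communication, and we report no numerical experiments.

\emph{Scope.} The private terms are finite and Lipschitz, so private constraints must be expressed by exact penalties. The penalty parameter enters only through $\Lambda$. The proof of Theorem \ref{thm:three} relies on the coupling provided by $r$, and the exponent $1/66$ is not optimized.

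\section{Conclusion}\label{sec:concl}
A shared nonsmooth term is not necessary for accelerated linear convergence. Private convex terms of one or two variables can be added to the composite problem, in any number and with any overlap, without changing the order of the number of rounds. With three variables per term, polynomially many rounds are necessary for all protocols with messages of nearly linear length. The best exponent for each $b\ge3$ remains to be determined.

\appendices
\section{Proof of Proposition \ref{prop}}\label{ap:prop}
\begin{IEEEproof}
\emph{Thinning on a segment.} Let $\cC$ be a finite family of affine functions containing $0$, and suppose that $\varphi:=\max\cC\le V$ on a segment $I$. For $\eta>0$ and $\delta\in(0,1)$, we find a subfamily $\cC'\ni0$ with
\begin{equation}\label{eq:thin}
|\cC'|\le3+\frac2\delta\ln\Big(1+\frac V\eta\Big),\qquad \max\cC'+\eta\ge(1-\delta)(\varphi+\eta)\ \text{ on }I.
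\end{equation}
Let $p_0$ minimize $\varphi$ on $I$, and put $v_j=(\varphi(p_0)+\eta)(1-\delta)^{-j}$. If $I$ is a point, one active function suffices. Otherwise, treat each nonempty side of $p_0$ separately.

Among the functions active at $p_0$, keep one with the largest slope toward that side. This slope is nonnegative, because $p_0$ is a minimizer. For each $j\ge1$ such that $\varphi+\eta$ equals $v_j$ at a point $p_j$ of that side, keep a function $c$ active at $p_j$. Its slope away from $p_0$ is positive, since $c(p_0)\le\varphi(p_0)<c(p_j)$.

If $z$ is on that side and $v_j\le\varphi(z)+\eta<v_{j+1}$, then $z$ lies at or beyond $p_j$. The function kept at $p_j$ therefore satisfies $c(z)+\eta\ge v_j\ge(1-\delta)(\varphi(z)+\eta)$. At most $\delta^{-1}\ln(1+V/\eta)$ indices $j\ge1$ occur on each side, which proves \eqref{eq:thin}.

\emph{The upward pass.} Fix $k$ and put $\delta=1/(4+4\log_2n)$. A \emph{summary of rank $j$} belongs to a set $S$ of $2^j$ nodes. It is a family $\mathcal{S}\ni0$ of functions of the form $\sum_{i\in S}(c_i-\ell_{ik})$, with $c_i\in\cC_{ik}\cup\{\ell_{ik}\}$, such that
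\begin{equation}\label{eq:summary}
\max\mathcal{S}+|S|\tau\ge(1-\delta)^{j+1}\Big(\sum_{i\in S}e_{ik}+|S|\tau\Big)\quad\text{on }\cW(u_k).
\end{equation}
Functions of this form are $2\Lambda|S|$-Lipschitz and at most $\sum_{i\in S}e_{ik}$. On $\Omega$ they are bounded in absolute value by $8\Lambda|S|$.

To \emph{thin} such a family, apply \eqref{eq:thin} with $\eta=|S|\tau$ and $V=8\Lambda|S|$ on every segment of $\cW(u_k)$, and take the union. At most $K=\mathcal{O}(\cL^3)$ functions remain. Node $i$ obtains a summary of rank $0$ by thinning $\{c-\ell_{ik}:c\in\cC_{ik}\cup\{\ell_{ik}\}\}$, whose maximum is $e_{ik}$. Two summaries $\mathcal{S},\mathcal{S}'$ of rank $j$ for disjoint sets are merged by thinning $\{c+c':c\in\mathcal{S},\,c'\in\mathcal{S}'\}$. The maximum of this family is $\max\mathcal{S}+\max\mathcal{S}'$, so the result is a summary of rank $j+1$.

Each node takes its own summary and those received from its children. It merges summaries of equal rank until all ranks differ, and forwards the remaining ones, together with the sum of the $\ell_{ik}$ over its subtree. Ranks are at most $\log_2n$. A message therefore holds at most $1+\log_2n$ summaries for each $k$, or $\mathcal{O}(m\cL^4)$ numbers in all.

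The node sets of the summaries left at the root partition the network. Define $\hat e_k=\frac1n\sum_{\mathcal{S}}\max\mathcal{S}$, summing over these summaries. Since $(1-\delta)^{1+\log_2n}\ge3/4$, adding the inequalities \eqref{eq:summary} gives \eqref{eq:sketch}.

\emph{The downward pass.} Let $z$ minimize $\phi+\sum_k(\ell_k+\hat e_k)\circ A_k$. By the subdifferential rules for sums and finite maxima, each summary at the root carries a probability vector, supported on its members active at $A_kz$, with the following property. If every maximum is replaced by the corresponding weighted average, then $z$ is still a minimizer and the minimum is unchanged.

Let $\vartheta'$ be the largest power of two not exceeding $\vartheta/K$. Round each probability vector to one with entries in $\vartheta'\mathbb{Z}$, changing every entry by at most $\vartheta'$. For each $k$, this changes the affine replacement of $\hat e_k$ by at most $8\Lambda K\vartheta'\le\tau$ on $\Omega$.

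The node that performed a merge remembers one decomposition $c+c'$ of each retained function. It can therefore pass the weights back to the two merged summaries without further rounding. Finally, node $i$ holds a probability vector on its own summary, and it adds the weighted average to $\ell_{ik}$. The result $\ell_{ik}^+$ lies in $\conv\cC_{ik}$, and $\ell_k^+-\ell_k$ is exactly the rounded replacement of $\hat e_k$. This proves the second claim.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:web}}\label{ap:web}
\begin{IEEEproof}
Recall that $\Lambda\vartheta\le\tau/8$. We first prove
\begin{equation}\label{eq:web}
e\Big(\frac{u+z}2\Big)\le\frac23e(u)+\frac23\hat e(z)+\frac43\tau.
\end{equation}
Suppose that $\|z-u\|_\infty\ge\vartheta$. Since this distance is at most $2$, the web contains a point $p=(1-s)u+sz$ with $s\in[\frac12,1]$. By convexity of $\hat e$,
\[
e(p)\le\tfrac43\big(\hat e(p)+\tau\big)\le\tfrac43\big((1-s)e(u)+s\hat e(z)+\tau\big).
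\]
With $\sigma=1/(2s)\le1$ we have $(u+z)/2=(1-\sigma)u+\sigma p$. Convexity of $e$ now gives
\[
e\Big(\frac{u+z}2\Big)\le\frac{1+\sigma}3e(u)+\frac23\hat e(z)+\frac43\sigma\tau,
\]
which implies \eqref{eq:web}.

If $\|z-u\|_\infty<\vartheta$, the left side of \eqref{eq:web} is at most $e(u)+\tau/8$. Since $u\in\cW(u)$, we have $\hat e(z)\ge\frac34e(u)-\frac54\tau$. Hence the right side is at least $e(u)+\tau/2$, and \eqref{eq:web} holds again.

Replacing $u$ by $u'$ on both sides of \eqref{eq:web} costs at most $\Lambda\vartheta+\frac43\Lambda\vartheta<\frac23\tau$.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:acc}}\label{ap:acc}
\begin{IEEEproof}
The inequality $q'\le f$ follows from \eqref{eq:oracle}. Put $\gamma=(f+\psi)(\hat x)-\min(q+\psi)$. Strong convexity of $q+\psi$ and the bound $f\ge a_y$ give
\[
(q+\psi)(v')\ge a_y(\hat x)+\psi(\hat x)-\gamma+\frac\mu2\|v'-v\|^2.
\]
Insert this in the definition of $q'$. By convexity of $\psi$ and of the squared norm,
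\[
\min(q'+\psi)+(1-\theta)\gamma\ge a_y(\hat x')+\psi(\hat x')+\frac\mu2\|v'-(1-\theta)v-\theta y\|^2.
\]
The choice of $y$ gives $\hat x'-y=\theta\big(v'-(1-\theta)v-\theta y\big)$, so the last term equals $\frac L2\|\hat x'-y\|^2$. By \eqref{eq:oracle}, the right side is at least $(f+\psi)(\hat x')-\omega$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:two}}\label{ap:two}
\begin{IEEEproof}
Consider one phase, and mark the values at its end by $+$. Define
\[
F:=f+r+\sum_k\ell_k\circ A_k-\beta.
\]
This function is convex and nonnegative, and $h-\beta=F+\sum_ke_k\circ A_k$.

Since $0\le\hat e_k\le e_k$, line 3 starts with $(f+\psi)(x)-\min(q+\psi)\le\Gamma$. By Lemma \ref{lem:acc}, it ends with
\begin{equation}\label{eq:inner}
F(\hat x)+\sum_k\hat e_k(A_k\hat x)=(f+\psi)(\hat x)-\beta\le\min(q^++\psi)-\beta+\exp(-3)\,\Gamma+\frac\omega\theta.
\end{equation}
Apply Lemma \ref{lem:web} with $u'=A_kx$ and $z=A_k\hat x$, and use convexity of $F$. As all terms are nonnegative,
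\begin{align}
h(x^+)-\beta&\le\tfrac12F(x)+\tfrac12F(\hat x)+\tfrac23\sum_ke_k(A_kx)+\tfrac23\sum_k\hat e_k(A_k\hat x)+2m\tau\nonumber\\
&\le\tfrac23\Gamma+F(\hat x)+\sum_k\hat e_k(A_k\hat x)+2m\tau.\label{eq:outer}
\end{align}
Proposition \ref{prop} gives $\min(q^++\psi)\le\beta^++m\tau$. Combining this with \eqref{eq:inner} and \eqref{eq:outer}, and using $\omega/\theta=\tau$, we obtain
\[
\Gamma^+=h(x^+)-\beta^+\le\big(\tfrac23+\exp(-3)\big)\Gamma+(3m+1)\tau.
\]
This implies \eqref{eq:contract}.

Initially, $x$ minimizes $r$. For all $z\in\B$, Assumption \ref{ass} and \eqref{eq:oracle} give $f(x)-q(z)\le3\Lambda+\omega\le4\Lambda$, and also $g_k(A_kx)-\ell_k(A_kz)\le8\Lambda$. The initial gap is therefore at most $12m\Lambda$. After $P$ phases it is at most $\epsilon/2+16m\tau$. Undoing the replacement \eqref{eq:poly} adds at most $m\tau$, and $17m\tau<\epsilon/2$.

A phase uses $\mathcal{O}(\sqrt\kappa)$ passes and gradient evaluations. The messages for \eqref{eq:oracle} have $\mathcal{O}(d\cL)$ bits. All other transmitted numbers have magnitude $\mathcal{O}(n\Lambda)$. They lie in $\vartheta(\vartheta')^P\mathbb{Z}$, because each phase forms one convex combination with weights in $\vartheta'\mathbb{Z}$. Each of them thus has $\mathcal{O}(\cL^2)$ bits, and a message holds $\mathcal{O}(m\cL^4)$ of them.
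\end{IEEEproof}

\section{Proof of Theorem \ref{thm:one}}\label{ap:one}
\begin{IEEEproof}
\emph{The variant.} We use the original $g_{ik}$ and no rounding, so $\omega=0$. To \emph{probe} $g_k$ at a point, the root broadcasts the point and collects the sums of the values and subgradients. This gives a tangent of $g_k$. Let $\hat g_k$ be the maximum of all tangents found so far. Only the root stores $\ell_k$, which is a convex combination of these tangents, initially the tangent at $A_kx$. Put $e_k=g_k-\ell_k$ and $\hat e_k=\hat g_k-\ell_k$, so that $0\le\hat e_k\le e_k$.

A phase makes the probes specified below, runs line 3, and sets $x^+=x+(\hat x-x)/8$. The root then chooses the $\ell_k^+$ as in Appendix \ref{ap:prop}, without rounding, so that $\beta^+=\min(q^++\psi)$. Put
\[
\bar\Gamma_t=12m\Lambda(15/16)^t,\qquad\tau_t=\bar\Gamma_t/(32m).
\]

Fix $k$ and drop it from the notation. Write $u=Ax$, $z=A\hat x$ and
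\[
S(u,\varrho)=g(u+\varrho)+g(u-\varrho)-2g(u).
\]
In phase $t=0,1,\dots$, the root maintains a radius $\varrho=2^{-J}\le1$ and anchors $c_0,\dots,c_{J+1}$ such that
\begin{equation}\label{eq:inv}
S(u,\varrho)\le\tau_t,\qquad|c_j-u|\le2^{-j}/4,\qquad u\text{ and all points }c_j\pm2^{-j}\text{ have been probed}.
\end{equation}
Initially $\varrho=1/8$ and $c_j=u$ suffice, since $S(u,\varrho)\le2\Lambda\varrho$.

\emph{Contraction.} We claim that
\begin{equation}\label{eq:scalar}
e\big(u+\lambda(z-u)\big)\le(1-\lambda)e(u)+\lambda\hat e(z)+\lambda\tau_t,\qquad0\le\lambda\le\tfrac14.
\end{equation}
On $[u-\varrho,u+\varrho]$, the tangent at $u$ has error at most $S(u,\varrho)\le\tau_t$. So if $|z-u|\le\varrho$, then $e(z)\le\hat e(z)+\tau_t$, and convexity gives \eqref{eq:scalar}.

Otherwise $\varrho<|z-u|\le2$. On the side of $z$, the probe of level $j$ is at a distance from $u$ between $\frac342^{-j}$ and $\frac542^{-j}$. Take the smallest $j$ whose probe is not beyond $z$; level $J+1$ is a candidate. This probe is $p=u+s(z-u)$ with $s\in[\frac3{10},1]$. Then $e(p)=\hat e(p)\le(1-s)e(u)+s\hat e(z)$, and convexity again gives \eqref{eq:scalar}.

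Using \eqref{eq:scalar} with $\lambda=1/8$ in place of Lemma \ref{lem:web} in \eqref{eq:outer}, we get
\[
\Gamma^+\le\big(\tfrac78+\exp(-3)\big)\Gamma+\bar\Gamma_t/256.
\]
The initial gap is at most $\bar\Gamma_0$, as before. By induction, the gap after $t$ phases is at most $\bar\Gamma_t$.

\emph{The new radius.} Put $u^+=Ax^+$, $D=|u^+-u|$, $\varrho'=\max\{D,\varrho/2\}$ and
\[
M=2e(u)+\hat e(z)+2\tau_t.
\]
The root knows $M$, and we claim that $S(u^+,\varrho')\le M$. If $\varrho'=D$, then $S(u^+,D)\le e(u)+e(u+(z-u)/4)$, and \eqref{eq:scalar} applies. Otherwise $u^+\pm\varrho'\in[u-\varrho,u+\varrho]$, and subtracting the tangent at $u$ gives $S(u^+,\varrho')\le2\tau_t$.

Let $\varrho^+$ be the largest power of two not exceeding $\varrho'\tau_{t+1}/M$. The function $S(u^+,\cdot)$ is convex and vanishes at zero, so $S(u^+,\varrho^+)\le\tau_{t+1}$.

\emph{Counting the probes.} To restore \eqref{eq:inv}, probe $u^+$, and reset $c_j=u^+$ on all levels with $\varrho^+/2\le2^{-j}\le\varrho'$. There are at most $3+\log_2(M/\tau_{t+1})$ such levels, and each needs two probes. By \eqref{eq:inner} and $\min(q^++\psi)\le h(x)$, we have $\sum_k\hat e_k(A_k\hat x)\le2\Gamma$. Hence $\sum_kM_k\le5\bar\Gamma_t$. By concavity of the logarithm, the total number of these resets in a phase is $\mathcal{O}(m)$.

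The levels with $2^{-j}>\varrho'$ already have anchors. Reset these only when $|c_j-u^+|>2^{-j}/4$. Consider the nonnegative potential $\sum_j2^{j+2}|c_j-u|$, which starts at zero. Moving $u$ raises the contribution of these levels by at most $\sum_{j:\,2^{-j}>D}2^{j+2}D\le8$, and each of their resets lowers it by more than one. The finer levels contribute zero after being reset. So there are at most $8t$ such resets for each $k$ in $t$ phases.

The first $t$ phases thus make $\mathcal{O}(mt)$ probes. All probes of a phase are known at its start. Sending them in batches of $m$ takes $\mathcal{O}(t)$ passes in total, and line 3 takes $\mathcal{O}(\sqrt\kappa\,t)$ passes.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:three}}\label{ap:three}
The auxiliary symbols in this appendix are local to it. We use a simple form of the pointer-chasing bound of Nisan and Wigderson \cite{NW}, and include a proof.

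\begin{lem}\label{lem:pc}
Let $N=2^\nu$, and let $\pi_1,\dots,\pi_T$ be independent uniformly random maps of $\{\pm1\}^\nu$ to itself. Node $1$ holds the maps with odd index and node $2$ holds the others. Fix $j_0$ and put $j_t=\pi_t(j_{t-1})$. After $T-2$ rounds with messages of at most $B\ge1$ bits, node $1$ guesses the first entry of $j_T$ with probability at most
\[
\tfrac12+T\sqrt{T(2B+2+\nu)/N}.
\]
\end{lem}
\begin{IEEEproof}
By averaging, we may fix all coins. Regard the guess as a message in round $T-1$. Let $W_t$ consist of the messages of the first $t$ rounds together with $j_1,\dots,j_t$. Let $\delta_t$ be the expected total variation distance between the law of $j_{t+1}$ given $W_t$ and the uniform law. Then $\delta_0=0$.

Each item of $W_t$ is a function of earlier items and one node's input. The two inputs therefore remain independent given $W_t$. Let $M$ be the message sent in round $t+1$ by the holder of $\pi_{t+2}$. The other message of that round and $j_{t+1}$ are determined by $W_t$ and the other node's input. Given $W_t$, they are thus independent of $(M,\pi_{t+2})$.

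Let $\eta(j)\in[0,1]$ be the distance from uniform of the law of $\pi_{t+2}(j)$ given $(W_t,M)$. The independence just noted yields
\[
\delta_{t+1}=\E\,\eta(j_{t+1})\le\delta_t+\frac1N\sum_j\E\,\eta(j).
\]
The values $\pi_{t+2}(j)$ are independent. The sum of their mutual informations with $(W_t,M)$ is therefore at most the entropy of $(W_t,M)$, which is at most $T(2B+2+\nu)$ bits. By the inequalities of Pinsker and Jensen, the last average is at most $\sqrt{T(2B+2+\nu)/N}$. Finally, the guess is part of $W_{T-1}$, so it is correct with probability at most $\frac12+\delta_{T-1}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:three}]
Let $T$ be a sufficiently large power of two, and put
\[
Q=T^7,\quad S=T^{32},\quad N=T^{70},\quad\nu=\log_2N,\quad m=TS^2=T^{65},\quad d=3m+1.
\]

\emph{Step 1: Encoding a map.} Let $\mathbb{F}$ be the field with $S$ elements. Choose $Q$ of its elements as slopes, and label them by the integers $a=0,\dots,Q-1$. By a \emph{line} we mean one of the $QS$ lines in $\mathbb{F}^2$ with these slopes. A line has $S$ points, indexed by their abscissas. Two distinct lines share at most one point, and each point lies on exactly one line of each slope.

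Distribute the $N$ pointers $j\in\{\pm1\}^\nu$ evenly among the lines, so that each line gets $S/T$ of them. Write $\lambda(j)$ for the line of $j$. To each pair $(j,l)$ with $1\le l\le\nu$, assign a row $H_{j,l}\in\{\pm1\}^S$ of the Sylvester--Hadamard matrix of order $S$. We avoid the all-ones row $\mathbf 1$ and use distinct rows within each line, which is possible because $\nu S/T<S$. For pointers $j,j'$, a map $\pi_t$ and a line $\lambda$, define
\[
w(j,j')=\mathbf 1+\frac1\nu\sum_{l}j'_lH_{j,l}\in[0,2]^S,\qquad
y^{t,\lambda}=-\frac1{2\sqrt S}\sum_{j:\,\lambda(j)=\lambda}\ \sum_l\pi_t(j)_lH_{j,l}.
\]
Orthogonality of the rows gives
\begin{equation}\label{eq:code}
\big\langle w(j,j'),y^{t,\lambda(j)}\big\rangle=-\frac{\sqrt S}{2\nu}\langle j',\pi_t(j)\rangle\ \
\begin{cases}=-\sqrt S/2,&j'=\pi_t(j),\\ \ge-\sqrt S/2+\sqrt S/\nu,&j'\ne\pi_t(j).\end{cases}
\end{equation}

Call $(\pi_1,\dots,\pi_T)$ \emph{good} if all entries of all vectors $y^{t,\lambda}$ lie in $[-\frac12,\frac12]$. For random maps, each entry is $1/(2\sqrt S)$ times a sum of $\nu S/T$ independent signs. By Hoeffding's inequality and a union bound, the maps fail to be good with probability at most $2T^{72}\exp(-T/(2\nu))=o(1)$.

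\emph{Step 2: The private terms.} The coordinates consist of one triple for each $k=(t,p)\in\{1,\dots,T\}\times\mathbb{F}^2$ and one final coordinate. We call $t$ the \emph{layer} of $k$. For a slope $a$, let $y_{k,a}$ be the entry at $p$ of $y^{t,\lambda}$, where $\lambda$ is the line of slope $a$ through $p$. Clip this entry to $[-\frac12,\frac12]$, which has no effect for good maps. Define on $\R^3$
\[
c_{k,a}(z)=(y_{k,a}-a^2)z_1+2az_2-z_3,\qquad v_k=\max\big\{0,\max_ac_{k,a}\big\}.
\]
The holder of $\pi_t$ takes $v_k/(2Q^2)$ as its $k$th term, and the other node takes zero. These functions are convex and $1$-Lipschitz, and they vanish at the origin. No communication is needed to construct them. Note that
\begin{equation}\label{eq:ray}
c_{k,a}\big(1,a',a'^2+\xi\big)=y_{k,a}-\xi-(a-a')^2.
\end{equation}

\emph{Step 3: The public polytope.} A \emph{claim} consists of pointers $J_0=j_0,J_1,\dots,J_T$ and vectors $\xi^1,\dots,\xi^T\in[-\frac12,\frac12]^S$ such that
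\begin{equation}\label{eq:claim}
\big\langle w(J_{t-1},J_t),\xi^t\big\rangle\le-\sqrt S/2,\qquad t=1,\dots,T.
\end{equation}
It defines a point of $\R^d$ as follows. Let $a'$ be the slope of $\lambda(J_{t-1})$. In layer $t$, the triple at the $i$th point of this line is
\[
w(J_{t-1},J_t)_i\cdot\big(1,a',a'^2+\xi^t_i\big),
\]
and all other triples are zero. The final coordinate is the first entry of $J_T$. Let $\cP$ be the convex hull of all these points. It does not depend on the maps, and every $X\in\cP$ satisfies $\|X\|^2\le13TSQ^4\le T^{62}$. Let $r$ be the indicator function of $\sigma\cP\subset\B$, where $\sigma=T^{-77}$.

The set $\cP$ is a linear image of a polytope of polynomial size. Indeed, take a unit flow $\varphi$ from $j_0$ through the complete layered graph on the pointers. For each edge $\alpha=(t,j,j')$, add a vector $\Xi_\alpha\in\R^S$, standing for $\varphi_\alpha\xi^t$, subject to $\|\Xi_\alpha\|_\infty\le\varphi_\alpha/2$ and $\langle w(j,j'),\Xi_\alpha\rangle\le-\varphi_\alpha\sqrt S/2$. The coordinates above are linear in $(\varphi,\Xi)$, and decomposing the flow into paths shows that the image is $\cP$. This proves the statement about the proximal mapping.

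\emph{Step 4: Approximate minimizers have small penalty.} Assume that the maps are good. For $X\in\cP$, let $V_t$ be the sum of $v_k(X_k)$ over layer $t$, and let $V=\sum_tV_t$. Then
\[
h(\sigma X)=\frac{\sigma^2}2\|X\|^2+\frac{\sigma V}{4Q^2}.
\]
By \eqref{eq:code}, the choice $J_t=j_t$, $\xi^t=y^{t,\lambda(j_{t-1})}$ is a claim. For this claim, \eqref{eq:ray} is zero when $a=a'$ and nonpositive otherwise, so $V=0$. Thus $h^\star\le\sigma^2T^{62}/2$. If $h(\sigma X)\le h^\star+d^{-2}$, it follows that
\begin{equation}\label{eq:V}
V\le4Q^2\big(\sigma T^{62}/2+d^{-2}/\sigma\big)\le4T^{14}\big(T^{-15}/2+T^{-53}\big)\le1.
\end{equation}

\emph{Step 5: Small penalty reveals the last pointer.} Write $X$ as the expectation of the point of a random claim, and put $p_t=\Pr(J_t\ne j_t)$, so that $p_0=0$. Fix $t$, let $\lambda=\lambda(j_{t-1})$, and let $a$ be its slope. Consider the linear function
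\[
\Phi_t(X)=\sum_{p\in\lambda}c_{(t,p),a}\big(X_{(t,p)}\big)\le V_t.
\]
We bound it from below on the point of a single claim.
\begin{itemize}
\item If $\lambda(J_{t-1})=\lambda$, then \eqref{eq:ray} gives $\Phi_t=\langle w(J_{t-1},J_t),y^{t,\lambda}-\xi^t\rangle$. By \eqref{eq:code} and \eqref{eq:claim}, this is nonnegative. It is at least $\sqrt S/\nu$ when $J_{t-1}=j_{t-1}$ and $J_t\ne j_t$.
\item If $\lambda(J_{t-1})\ne\lambda$, then $J_{t-1}\ne j_{t-1}$, and at most one triple on $\lambda$ is nonzero. By \eqref{eq:ray}, $\Phi_t\ge-2(1+(Q-1)^2)\ge-2Q^2$.
\end{itemize}
The event $\{J_{t-1}=j_{t-1},\,J_t\ne j_t\}$ has probability at least $p_t-p_{t-1}$. Taking expectations gives
\[
V_t\ge\frac{\sqrt S}\nu(p_t-p_{t-1})-2Q^2p_{t-1}.
\]
Since $2Q^2\nu/\sqrt S=2\nu/T^2\le1/T$, we obtain $p_t\le(1+1/T)p_{t-1}+\nu V_t/\sqrt S$. Together with \eqref{eq:V}, this yields $p_T\le3\nu V/\sqrt S<1/2$. The sign of the final coordinate of $X$ is therefore the first entry of $j_T$.

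\emph{Step 6: Conclusion.} Suppose that a protocol as in the theorem uses at most $d^{1/66}$ rounds. For large $T$, we have $d^{1/66}\le T-2$ and $d^{1+1/66}\le B:=4T^{66}$. Given random maps, the nodes form their private terms and run the protocol. By Steps 1, 4 and 5, node $1$ finds the first entry of $j_T$ with probability at least $2/3-o(1)$. Lemma \ref{lem:pc} bounds this probability by
\[
\tfrac12+T\sqrt{9T^{67}/T^{70}}=\tfrac12+3/\sqrt T,
\]
which is a contradiction for large $T$.
\end{IEEEproof}

\end{document}
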